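# A Family of Conjugate Gradient Methods with Short Armijo Steps Shadows Steepest Descent on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Liu equipped the Shi-Guo family of conjugate gradient methods, which joins the Polak-Ribière-Polyak and Liu-Storey methods, with an Armijo-type line search. They proved that the gradients tend to zero when a certain constant $\eta$ is positive. We ask how far the conjugacy terms can carry the iterates away from steepest descent. Let the objective be convex with $L$-Lipschitz gradient, let $\eta>0$, and allow any positive stepsizes not exceeding the first trial step. We prove that the norms of all the conjugacy terms add up to at most $6\|g_0\|/\eta$, where $g_0$ is the initial gradient. Hence the iterates stay forever within $12\|g_0\|/(\eta L)$ of a steepest descent sequence with stepsizes below $1/L$. Neither bound depends on the dimension, the conditioning or the distance to a minimizer. The condition $\eta>0$ is sharp for summability and for convergence. On strongly convex quadratics the Sun-Liu iterates can cycle whenever $\eta\le0$, and can be unbounded whenever $\eta<0$.

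**Mathematics Subject Classification:** 90C25, 90C30, 65K05

**Keywords:** Convex optimization, conjugate gradient method, Armijo line search, steepest descent, shadowing

## 1 Introduction

We are concerned with the problem
$$\min f(x),\qquad x\in H, \tag{1}$$
where $H$ is $\mathbb R^n$ or any real Hilbert space, with inner product written $x^Ty$. Let $g=\nabla f$, $g_k=g(x_k)$ and $f_k=f(x_k)$. A conjugate gradient method for (1) starts from $d_0=-g_0$ and sets
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{2}$$
We call $\beta_{k+1}d_k$ the conjugacy term. The family of Shi and Guo [2] (SG method) is given by
$$\beta_{k+1}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{D_k},\qquad D_k=(1-u)\|g_k\|^2-ug_k^Td_k, \tag{3}$$
with $u\in[0,1]$. Its endpoints are the Polak-Ribière-Polyak (PRP) method at $u=0$ and the Liu-Storey (LS) method at $u=1$.

One way to make such methods converge without altering $\beta_k$ is to restrict the stepsize. This was done by Grippo and Lucidi [3] with a line search, by Sun and Zhang [4] with a closed formula, and by Dai [5] with constant stepsizes. Sun and Liu [1] fix $\mu\in(0,1)$ and $c\in(0,1/2)$, and backtrack from
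$$s_k=\frac{1-c}{L}\,\frac{D_k}{\|d_k\|^2} \tag{4}$$
until
$$f(x_k+\alpha d_k)\le f_k+\mu\alpha\Big[g_k^Td_k+\tfrac12\alpha L\|d_k\|^2\Big]. \tag{5}$$
Here $L$ is a Lipschitz constant of $g$, and we quote (4) and (5) in the form used in their proofs. For $f$ bounded below they obtain $\|g_k\|\to0$, provided that
$$\eta:=1-\frac{1-c}{2}\Big(\frac{1-u}{c}+u\Big)>0. \tag{6}$$

Their analysis bounds each conjugacy term by $(1-c)\|g_k\|$. This leaves room for a total effect proportional to the length of the whole path, which on an ill-conditioned problem may be arbitrarily many times longer than the first step. In this paper we ask how large the total effect can really be.

For convex $f$, under (6), it is only of the order of $\|g_0\|/L$ (Theorems 1 and 2). It follows that if the Sun-Liu method reduces the gradient norm by a factor $\epsilon$ in $N$ iterations, then steepest descent reduces it by the factor $3\epsilon/2$ in $N+O(1/\epsilon)$ iterations, with a constant depending only on $c$ and $u$ (Corollary 1). When a minimizer exists, we also obtain dimension-free $O(1/k)$ bounds on the function gap and the gradient norm of its last iterate, and weak convergence of its iterates (Theorem 3). Section 4 shows that (6) cannot be relaxed for summability or convergence.

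The closest negative results that we know concern the worst case. Das Gupta et al. [6] give convex examples on which PRP with exact line search does no better than steepest descent, and Goujaud et al. [7] rule out worst-case acceleration of the heavy-ball method. Our comparison holds for every smooth convex function and every starting point.

Trajectories have been compared for other momentum methods. Yuan et al. [8] treat constant momentum for all times, assuming strong convexity and small stepsizes. Romano et al. [9, Lemma A.3] give a bound for Lipschitz losses that grows with the sum of the stepsizes. We know of no earlier bound for a nonlinear conjugate gradient method that is uniform in both time and conditioning.

Our standing assumptions are as follows.

**H1:** $f$ is convex and differentiable on $H$.

**H2:** $g$ is Lipschitz continuous on $H$ with constant $L>0$.

No lower bound on $f$ is assumed. By the Baillon-Haddad theorem [10], (H1) and (H2) imply
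$$\|g(x)-g(y)\|^2\le L\,(g(x)-g(y))^T(x-y)\qquad\text{for all }x,y\in H. \tag{7}$$

## 2 SG Method with Short Steps

We analyze the following scheme, which leaves the line search unspecified.

**Step 1** Fix $c\in(0,1)$, $u\in[0,1]$ and $x_0\in H$. Put $d_0=-g_0$ and $k=0$.

**Step 2** Terminate if $g_k=0$.

**Step 3** Take any $\alpha_k\in(0,s_k]$, with $s_k$ as in (4).

**Step 4** Compute $x_{k+1}$ and $d_{k+1}$ from (2) and (3), increase $k$ by one, and return to Step 2.

We write
$$\theta=1-c,\qquad \theta_k=\theta\,\frac{\alpha_k}{s_k}\in(0,\theta],\qquad b_k=\|d_k+g_k\|,\qquad r_k=\frac{-g_k^Td_k}{\|g_k\|^2}.$$
Thus $b_0=0$, and $b_k=\|\beta_kd_{k-1}\|$ for $k\ge1$. If the method terminates at $x_k$, we put $x_j=x_k$, $d_j=0$ and $\theta_j=\theta$ for $j\ge k$. In this section $k$ always denotes an index with $g_k\ne0$.

Apart from the upper bound on $r_k$, the first lemma is essentially in [1].

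**Lemma 1.** Under (H1) and (H2) the method is well defined, and
$$b_k\le\theta\|g_k\|,\qquad c\le 1-\frac{b_k}{\|g_k\|}\le r_k\le\frac98. \tag{8}$$

**Proof.** The case $k=0$ is clear. If (8) holds at $k$, then $d_k\ne0$ and $D_k>0$, so the next iteration is defined. Put
$$e=\frac{d_k}{\|d_k\|},\qquad t=L\alpha_k\|d_k\|=\frac{\theta_kD_k}{\|d_k\|},\qquad v=\frac{g_{k+1}-g_k}{t},\qquad A=g_{k+1}^Tv.$$
Then (3) and (7) give
$$\beta_{k+1}d_k=\theta_kAe,\qquad \|v\|^2\le v^Te. \tag{9}$$
The last inequality is equivalent to $\|2v-e\|\le1$. In particular $\|v\|\le1$, so $b_{k+1}=\theta_k|A|\le\theta\|g_{k+1}\|$. The lower bounds on $r_{k+1}$ follow from the Cauchy-Schwarz inequality.

Let $P=g_{k+1}^Te$. Since $|2A-P|\le\|g_{k+1}\|$, we have
$$8AP=(2A+P)^2-(2A-P)^2\ge-\|g_{k+1}\|^2.$$
Hence $-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2-\theta_kAP\le\frac98\|g_{k+1}\|^2$. ∎

We keep the notation $e,t,v,A$ and add
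$$a=\|v\|,\qquad p=-g_k^Te>0,\qquad q=\sqrt{\|g_k\|^2-p^2},\qquad \tau=\frac tp=\theta_k\Big(u+\frac{1-u}{r_k}\Big).$$
The number $q$ is the distance from $g_k$ to the line spanned by $d_k$, so $q\le b_k$. From $g_{k+1}=g_k+tv$ we get
$$A=g_k^Tv+ta^2,\qquad \|g_{k+1}\|^2=\|g_k\|^2+2tA-t^2a^2. \tag{10}$$

The analysis rests on the potential
$$V_k=\sqrt{M_k^2+b_k^2},\qquad M_k=\max\{\|g_k\|,\,3b_k\}.$$
It satisfies
$$V_k^2=\max\{\|g_k\|^2+b_k^2,\ 10b_k^2\},\qquad \|g_k\|\le V_k\le\sqrt{10}\,\|g_k\|,\qquad V_0=\|g_0\|. \tag{11}$$
We shall show that $V_k$ never increases. Moreover, a positive $\beta_{k+1}$ forces the conjugacy term to shrink by a fixed factor, while a negative one forces $V_k$ to drop by an amount proportional to that term.

**Lemma 2.** Assume (H1), (H2) and $\eta>0$, and let $w=b_k/(\theta\|g_k\|)\in[0,1]$. Then:

(i) $\frac89\theta_k\le\tau\le2-2\eta$;

(ii) $\tau\|g_k\|\le M_k$;

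(iii) if $\tau>1$, then $\eta<\frac12$, $w>\frac12$ and $\tau-1\le(1-2\eta)(2w-1)$.

**Proof.** The function
$$\varphi(\zeta)=\theta\Big(u+\frac{1-u}{1-\zeta}\Big)=\theta+\theta(1-u)\frac{\zeta}{1-\zeta} \tag{12}$$
is convex and nondecreasing on $[0,1)$, and $\varphi(\theta)=2-2\eta$. By (8), $\frac89\theta_k\le\tau\le\varphi(\theta w)$, which gives (i).

The inequality $\varphi(\theta)<2$ means that $\theta^2(1-u)<c(2-\theta)$. Therefore
$$\varphi(\theta/2)=\theta+\frac{\theta^2(1-u)}{2-\theta}<\theta+c=1.$$
So $\tau>1$ forces $w>\frac12$, and by (i) it forces $\eta<\frac12$. Convexity on $[\theta/2,\theta]$ then gives $\tau\le(2-2w)+(2w-1)(2-2\eta)$, which is (iii).

Next, $\varphi(1/3)\le1$ and $\varphi(2/3)\le2$. For $\theta\le2/3$ this follows from $\varphi(\zeta)\le\theta/(1-\zeta)$. For $\theta>2/3$ it follows by comparison with $\varphi(\theta/2)$ and $\varphi(\theta)$. Hence $\varphi\le1$ on $[0,1/3]$, and $\varphi(\zeta)\le3\zeta$ on $[1/3,2/3]$ by convexity. If $2/3\le\zeta\le\theta$, then $\varphi(\zeta)<2\le3\zeta$. Taking $\zeta=\theta w=b_k/\|g_k\|$ proves (ii). ∎

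**Remark 1.** Let $\eta>0$. By (H2) and Lemma 2(i), every $\alpha_k\in(0,s_k]$ satisfies
$$f_{k+1}-f_k\le\alpha_k\Big[g_k^Td_k+\tfrac12\alpha_kL\|d_k\|^2\Big]=-\frac{tp}{L}\Big(1-\frac\tau2\Big)\le-\frac{8c\eta\theta_k}{9L}\|g_k\|^2, \tag{13}$$
where we used $p^2\ge(1-\theta^2)\|g_k\|^2\ge c\|g_k\|^2$. The bracket is negative and $\mu<1$, so (5) accepts the first trial. Under our assumptions the Sun-Liu method is therefore the case $\alpha_k=s_k$, $\theta_k=\theta$.

**Remark 2.** For $u=1$, condition (6) holds for all $c\in(0,1)$. Thus the LS method with the step $-\theta g_k^Td_k/(L\|d_k\|^2)$, $0<\theta<1$, of the type used in [4], is covered.

For $u=0$ and $c=\frac12$ we have $\eta=\frac12$. In this case (8) gives $\|d_k\|^2=(2r_k-1)\|g_k\|^2+b_k^2\le\frac32\|g_k\|^2$, so $s_k\ge1/(3L)$. By induction, the PRP method with arbitrary stepsizes in $(0,1/(3L)]$ is covered too.

**Lemma 3.** Assume (H1), (H2) and $\eta>0$. If $\beta_{k+1}>0$, then
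$$b_{k+1}\le(1-\eta)b_k\qquad\text{and}\qquad V_{k+1}\le V_k.$$

**Proof.** Multiplying $f$ and $L$ by a common factor, we may suppose that $\|g_k\|=1$, so $p^2+q^2=1$. By (9), $A>0$, and hence $a>0$. Put
$$\sigma=\sqrt{1-a^2},\qquad \delta=\max\{\tau-1,0\}\in[0,1).$$
Since $v^Te\ge a^2$, the component of $v$ orthogonal to $e$ has norm at most $a\sigma$. Thus $g_k^Tv\le-pa^2+qa\sigma$, and (10) gives
$$0<A\le a(\delta pa+q\sigma). \tag{14}$$
The maximum of the quadratic form $\kappa a^2+qa\sigma$ on the circle $a^2+\sigma^2=1$ is
$$\psi(\kappa)=\tfrac12\Big(\kappa+\sqrt{\kappa^2+q^2}\Big),$$
which is convex and nondecreasing in $\kappa$. So $A\le\psi(\delta p)$.

If $\delta=0$, then $b_{k+1}\le\theta q/2\le(1-\eta)b_k$, because $\theta=\varphi(0)\le2-2\eta$.

If $\delta>0$, Lemma 2(iii) applies. Let $\kappa=(2w-1)p$. Then $0<\kappa\le2w-1$ and $\kappa^2+q^2\le1$, so $\psi(\kappa)\le w$. Also $\psi(0)=q/2\le w/2$. By convexity,
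$$A\le\psi\big((1-2\eta)\kappa\big)\le(1-2\eta)w+2\eta\cdot\frac w2=(1-\eta)w.$$
Again $b_{k+1}\le\theta A\le(1-\eta)b_k$. This proves the first assertion, and with it $10b_{k+1}^2\le V_k^2$.

By (11), it remains to bound $\|g_{k+1}\|^2+b_{k+1}^2$. We use (10), (14), $b_{k+1}\le A$ and $2tA-t^2a^2\le A^2/a^2$:
$$\begin{aligned}
\|g_{k+1}\|^2+b_{k+1}^2&\le1+(1+a^2)(\delta pa+q\sigma)^2\\
&=1+(1+a^2)a^2\delta^2p^2+(1+a^2)(2a\sigma)\,\delta pq+(1-a^4)q^2\\
&\le1+2\delta^2+\delta+q^2\\
&\le(1+\delta)^2+b_k^2.
\end{aligned}$$
Here we also used $2a\sigma\le1$, $2pq\le1$ and $\delta\le1$. Lemma 2(ii) gives $1+\delta\le M_k$, so the last expression is at most $V_k^2$. ∎

**Lemma 4.** Assume (H1), (H2) and $\eta>0$. If $\beta_{k+1}\le0$, then
$$V_{k+1}\le V_k-\tfrac16b_{k+1}.$$

**Proof.** Normalize again to $\|g_k\|=1$, and write $M=M_k\ge\max\{1,3q\}$. Now $A\le0$, so (10) and $\|2v-e\|\le1$ give
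$$|A|\le a-ta^2\le\frac1{4t},\qquad |A|\le-g_k^Tv\le\frac{1+p}{2}.$$
We have $b_{k+1}=\theta_k|A|$, and $t\ge\frac89\theta_kp$ by Lemma 2(i). Together with (10), this yields
$$b_{k+1}\le\min\Big\{\frac9{32p},\ \frac{1+p}2\Big\},\qquad \|g_{k+1}\|^2\le1-\frac{16}9\,p\,b_{k+1}. \tag{15}$$

We first show that
$$b_{k+1}\le\tfrac3{10}M. \tag{16}$$
If $p<1/3$, then $M^2\ge9q^2>8$ and $b_{k+1}\le2/3$, which suffices. If $p\ge1/3$, then $q^2\le8/9$, and so
$$M^2p^2\ge\max\{1,9q^2\}\,(1-q^2)\ge\tfrac89.$$
In this case (15) gives $b_{k+1}^2\le\frac{729}{8192}M^2<\frac9{100}M^2$.

We next show that
$$V_{k+1}^2+\tfrac13Mb_{k+1}\le M^2. \tag{17}$$
By (16), $10b_{k+1}^2+\frac13Mb_{k+1}\le M^2$. In view of (11), it remains to prove that
$$S:=\|g_{k+1}\|^2+b_{k+1}\big(b_{k+1}+\tfrac13M\big)\le M^2.$$
If $M\ge3/2$, then (15) and (16) give $S\le(\frac49+\frac{19}{100})M^2\le M^2$. If $M<3/2$, then $q<1/2$ and $p>\sqrt3/2$, so
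$$b_{k+1}+\tfrac13M\le\tfrac{19}{30}M<1<\tfrac{16}9p.$$
Then (15) gives $S\le1\le M^2$.

Finally, (17) implies $V_{k+1}\le M-\frac16b_{k+1}\le V_k-\frac16b_{k+1}$. ∎

## 3 Global Comparison and Convergence

**Theorem 1.** Assume (H1), (H2) and $\eta>0$. For any stepsizes $\alpha_k\in(0,s_k]$, the SG method satisfies
$$\sum_{k=0}^\infty\|d_k+g_k\|\le\frac{6\|g_0\|}{\eta},\qquad\quad \sum_{k=i}^\infty\|d_k+g_k\|\le\frac{20\|g_i\|}{\eta}\quad(i\ge0). \tag{18}$$
Moreover, $\|g_k\|\le\|g_0\|$ for all $k$, and $\|g_k\|\le\sqrt{10}\,\|g_i\|$ for $k\ge i$.

**Proof.** By Lemmas 3 and 4, $V_k$ is nonincreasing. With (11) this gives the last two bounds. The same lemmas show that, whatever the sign of $\beta_{k+1}$,
$$b_{k+1}\le(1-\eta)b_k+6(V_k-V_{k+1}).$$
After termination this inequality is trivial. Summing over $i\le k\le N$ gives
$$\eta\sum_{k=i}^Nb_k\le b_i+6V_i.$$
The right side equals $6\|g_0\|$ for $i=0$, and is at most $(1+6\sqrt{10})\|g_i\|\le20\|g_i\|$ in general. ∎

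We now compare $x_k$ with the steepest descent sequence
$$z_0=x_0,\qquad z_{k+1}=z_k-\frac{\theta_k}{L}\,g(z_k). \tag{19}$$
For the Sun-Liu method, (19) has the constant stepsize $(1-c)/L$ and does not depend on $u$.

Three standard facts about a step of size $h\in(0,1/L]$ will be needed. First, $x\mapsto x-hg(x)$ is nonexpansive, by (7).

Second, let $z^+=z-hg(z)$. Then (7) gives $\|g(z^+)-g(z)\|^2\le-g(z)^T(g(z^+)-g(z))$, that is, $\|g(z^+)\|^2\le g(z^+)^Tg(z)$. By the Cauchy-Schwarz inequality and convexity,
$$\|g(z^+)\|\le\|g(z)\|,\qquad f(z)-f(z^+)\ge h\|g(z^+)\|^2. \tag{20}$$

Third, if $x^+=x-hg(x)+\xi$, then for every $y$,
$$2h\big(f(x^+)-f(y)\big)\le\|x-y\|^2-\|x^+-y\|^2+2\|\xi\|\,\|x^+-y\|. \tag{21}$$
To see this, multiply $f(x^+)-f(y)\le g(x)^T(x^+-y)+\frac L2\|x^+-x\|^2$ by $2h$ and substitute $hg(x)=x-x^++\xi$.

**Theorem 2.** Assume (H1), (H2) and $\eta>0$. For any stepsizes $\alpha_k\in(0,s_k]$ and all $k\ge0$,
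$$\|x_k-z_k\|\le E:=\frac{12\|g_0\|}{\eta L},\qquad |f(x_k)-f(z_k)|\le\frac{12\|g_0\|^2}{\eta L}. \tag{22}$$
If (19) is started from $z_i=x_i$ instead, then $\|x_k-z_k\|\le40\|g_i\|/(\eta L)$ for all $k\ge i$.

**Proof.** Let $\xi_k=x_{k+1}-x_k+\theta_kg_k/L$. This vector is zero after termination. Before termination,
$$\xi_k=\frac{\theta_k}{L}\Big[u\,(g_k+pe)+(1-u)\Big(g_k+\frac{\|g_k\|^2}{\|d_k\|^2}d_k\Big)\Big].$$
We have $\|g_k+pe\|=q\le b_k$. Expanding squares and using $\|d_k\|\ge c\|g_k\|$, we also find
$$\Big\|g_k+\frac{\|g_k\|^2}{\|d_k\|^2}d_k\Big\|=\frac{\|g_k\|}{\|d_k\|}\,b_k\le\frac{b_k}{c}.$$
By (6) and (18),
$$\|\xi_k\|\le\frac{2(1-\eta)}{L}\,b_k,\qquad \sum_{k=0}^\infty\|\xi_k\|\le E. \tag{23}$$
Nonexpansiveness gives $\|x_{k+1}-z_{k+1}\|\le\|x_k-z_k\|+\|\xi_k\|$. Both distance bounds now follow from (18) and (23).

By Theorem 1 and (20), the gradients at $x_k$ and $z_k$ have norm at most $\|g_0\|$. Convexity then gives $|f(x_k)-f(z_k)|\le\|g_0\|E$. ∎

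Closeness of the iterates limits the number of iterations that the conjugacy terms can save. The argument below is a discrete form of Brézis' smoothing estimate for gradient flows [11].

**Corollary 1.** Assume (H1), (H2), $\eta>0$ and $\alpha_k=s_k$ for all $k$. If $\|g_N\|\le\epsilon\|g_0\|$ with $0<\epsilon<1$, then
$$\|g(z_{N+m})\|\le\tfrac32\,\epsilon\|g_0\|\qquad\text{for every integer }m\ge\frac{12}{\eta\theta\epsilon}.$$

**Proof.** Put $h=\theta/L$, $\gamma=\|g(z_{N+m})\|$ and $X=\|z_{N+m}-x_N\|$. By (20) and convexity, for $1\le j\le m$,
$$f(z_{N+j})-f_N\ge(m-j)h\gamma^2-\|g_N\|X.$$
Sum (21) over the $m$ steps from $z_N$, with $\xi=0$ and $y=x_N$. Using (22), we obtain
$$h^2m(m-1)\gamma^2\le E^2-X^2+2hm\|g_N\|X\le E^2+h^2m^2\|g_N\|^2.$$
Here $E/(hm)\le\epsilon\|g_0\|$ and $m\ge12$. Hence $\gamma^2\le\frac{24}{11}\epsilon^2\|g_0\|^2\le\frac94\epsilon^2\|g_0\|^2$. ∎

Once (23) is known, the usual arguments for gradient methods with summable errors apply (see [12, 13]).

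**Theorem 3.** Assume (H1), (H2), $\eta>0$ and $\alpha_k\in(0,s_k]$, and let $f$ have a minimizer $x^*$. Put $R=\|x_0-x^*\|$ and $\Theta_k=\theta_0+\dots+\theta_{k-1}$. Then $E\le12R/\eta$, and for $k\ge1$,
$$f_k-f(x^*)\le\frac{L(R+2E)^2}{2\Theta_k},\qquad \|g_k\|\le\frac{7L(R+2E)}{\sqrt{c\eta}\;\Theta_k}. \tag{24}$$
If $\Theta_k\to\infty$, then $x_k$ converges weakly to a minimizer. For the Sun-Liu method, $\Theta_k=(1-c)k$.

**Proof.** The bound on $E$ follows from $\|g_0\|\le LR$. Nonexpansiveness gives
$$\|x_{k+1}-x^*\|\le\|x_k-x^*\|+\|\xi_k\|, \tag{25}$$
so $\|x_k-x^*\|\le R+E$. The values $f_k$ are nonincreasing by (13). Summing (21) with $y=x^*$ therefore yields
$$\frac{2\Theta_k}{L}\big(f_k-f(x^*)\big)\le R^2+2E(R+E)\le(R+2E)^2.$$

If $\Theta_k<4$, the second bound in (24) follows from $\|g_k\|\le\|g_0\|\le LR$. Otherwise let $i$ be the least index with $\Theta_i\ge\Theta_k/2$. Then $\Theta_k-\Theta_i\ge\Theta_k/2-1\ge\Theta_k/4$. Sum (13) over $i\le j<k$, and use $\|g_j\|^2\ge\|g_k\|^2/10$ from Theorem 1. This gives
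$$\frac{c\eta\,\Theta_k}{45L}\|g_k\|^2\le f_i-f(x^*)\le\frac{L(R+2E)^2}{\Theta_k},$$
which proves (24).

Finally let $\Theta_k\to\infty$. By (24) and weak lower semicontinuity, every weak cluster point of $\{x_k\}$ is a minimizer. By (23) and (25), the distance from $x_k$ to each minimizer converges. These two properties imply weak convergence to a minimizer, by Opial's lemma [14]. ∎

**Remark 3.** Theorem 1 and the distance bounds of Theorem 2 use only (7). They hold for any map $g$ satisfying (7), even if it is not a gradient.

**Remark 4.** Lemmas 1–4 use (7) only for the pair $x_k,x_{k+1}$, and $V_k$ does not involve $L$. So Theorem 1 remains true if $L$ in (4) is replaced by local estimates $L_k>0$, provided that every step satisfies
$$\|g_{k+1}-g_k\|^2\le L_k(g_{k+1}-g_k)^T(x_{k+1}-x_k).$$

## 4 A Test Problem

On the following problem the iterates can be computed exactly.

**Problem 1.** $f(y_1,y_2)=\frac L2(\lambda y_1^2+y_2^2)$ with $0<\lambda\le1$, started from $x_0=(1,0)$.

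This function is strongly convex, and $L$ is the least Lipschitz constant of its gradient.

**Theorem 4.** Fix $\mu,c\in(0,1)$ and $u\in[0,1]$, and apply the SG method with the line search (4), (5) to Problem 1.

(i) If $\eta\le0$, there is a value $\lambda=\lambda_*$ for which $x_{k+1}=-x_k\ne0$ for all $k\ge1$. In particular $\sum_kb_k=\infty$ and $\|g_k\|\not\to0$.

(ii) If $\eta<0$, there is an interval of values of $\lambda$ for which $\|x_k\|\to\infty$ geometrically, while $z_k\to0$.

(iii) If $0<\eta<\frac12$ and $\lambda=1$, then $\sum_kb_k=c(1-c)\|g_0\|/(2\eta)$.

**Proof.** All iterates lie on the first axis, so $v=\lambda e$. The actual change in $f$ is $tp(\lambda\tau-2)/(2L)$, and the test (5) reads
$$\lambda\tau-2\le\mu(\tau-2). \tag{26}$$
At $k=0$ the trial step has $\tau=\theta$ and passes, so $x_1=(1-\theta\lambda)x_0\ne0$. As long as the first trials pass, (9) and (12) give, for $k\ge1$,
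$$d_k=-(1-\theta\lambda)g_k,\qquad b_k=\theta\lambda\|g_k\|,\qquad \tau=\varphi(\theta\lambda),\qquad x_{k+1}=(1-\lambda\tau)x_k.$$
In particular, (26) is the same inequality for every $k\ge1$.

The function $\lambda\varphi(\theta\lambda)$ is continuous and increases strictly from $0$ to $2-2\eta$ on $[0,1]$. If $\eta\le0$, it equals $2$ at some $\lambda_*\in(0,1]$. There $\tau=2/\lambda_*\ge2$, so (26) holds. This proves (i).

If $\eta<0$, then $\lambda_*<1$ and (26) is strict at $\lambda_*$. It therefore still holds for slightly larger $\lambda$, where $|1-\lambda\tau|>1$. Since $z_k=(1-\theta\lambda)^kx_0$, this proves (ii).

In case (iii), Remark 1 shows that all first trials pass. Then $b_k=\theta c(1-2\eta)^{k-1}\|g_0\|$ for $k\ge1$, and we sum the geometric series. ∎

For $u=0$ and $1/3<c<1/2$, the constant $\eta$ ranges over $(0,\frac12)$, and (iii) gives $\sum_kb_k\ge\|g_0\|/(9\eta)$. Hence the factor $1/\eta$ in (18) has the right order. We have not determined the best dependence on $\eta$ in (22), or whether some distance bound survives at $\eta=0$.

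The experiments in [1] use $c=0.1$ and an estimated $L$. For this $c$ we have $\eta=4.05u-3.5$. Solving $\lambda\varphi(\theta\lambda)=2$ gives $\lambda_*=4/\big(\theta(3+\sqrt{9-8u})\big)$.

**Table 1** The parameter values tested in [1], with $c=0.1$

| $u$ | 0.1 | 0.2 | 0.4 | 0.6 | 0.8 | 1.0 |
|---|---|---|---|---|---|---|
| $\eta$ | −3.095 | −2.69 | −1.88 | −1.07 | −0.26 | 0.55 |
| $\lambda_*$ (rounded) | 0.758 | 0.777 | 0.822 | 0.880 | 0.964 | none in $(0,1]$ |

With the exact $L$, each of the first five settings diverges on an instance of Problem 1. The sixth stays within $22\|g_0\|/L$ of steepest descent with stepsize $0.9/L$, on every function satisfying (H1) and (H2).
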